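# High-Order Flow Matching without Covering Numbers: A Short Proof and Faster Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Su et al. [2025] bound the error of $K$-th order flow matching with transformers by $\widetilde O(n^{-1/(10d)})$ in velocity risk and $\widetilde O(n^{-1/(18d)})$ in 2-Wasserstein distance. We give a short, self-contained proof of these rates for the same estimator and network class. The training loss sees the data only through a Gaussian kernel average, so one variance bound controls all bounded vector fields at once. The argument needs no covering number and no smoothness of the data, and it allows the exponents $1/2$ and $1/4$. As in the original, the Wasserstein bound concerns the early-stopped law and carries a factor exponential in the network's Lipschitz constant. A separate argument keeps this factor bounded when the true velocity is Lipschitz and the tokens are padded with zeros.

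## 1 Introduction

We give an elementary proof of the statistical rates of high-order flow matching transformers. Flow matching [Lipman et al., 2023] learns the velocity of a path from noise to data by regression. Its high-order version also learns the next $K-1$ time derivatives. The main result of Su et al. [2025] is a Wasserstein rate for this method (their Theorem 4.3). It rests on an approximation theorem and an estimation theorem (4.1 and 4.2), and it is followed by a comparison with a minimax lower bound (4.4).

The original proof is long because it trades approximation against the complexity of the network class. It builds a contextual mapping from separation estimates for softmax, tunes the temperature, and tracks the weights through a covering-number bound. It then applies loss truncation, a ghost sample and Bernstein's inequality.

This trade-off is unnecessary. The loss integrates out the Gaussian noise, and time stops before the noise vanishes. As a result, even the class of *all* bounded measurable fields generalizes at rate $n^{-1/2}$. Network size then has no statistical cost, and a lookup table suffices as the approximant.

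**Contributions.** We prove all four theorems without using any lemma of Su et al.

- **Estimation from One Variance Bound.** Theorem 3.1 is an oracle inequality with no complexity term. Its proof expands a square and applies Cauchy–Schwarz.
- **Approximation by Averaging.** Theorem 4.1 meets the original weight bounds with a single active attention layer, which only averages the tokens. The rates follow (Theorems 4.2 to 4.4).

Theorem 4.5 is an addition. It controls a Lipschitz factor that the original proof treats as a constant, and the other results do not depend on it.

**Organization.** Section 2 fixes the setting, Sections 3 and 4 state the results, and Section 5 discusses their scope. Appendices A and B cover earlier work and the architecture. Appendices C to E contain the whole proof of the original theorems. Appendix F proves the addition.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $z[i]$ for a coordinate of $z$. The data dimension is $d_x=dL$, for $L$ tokens of dimension $d$. Constants $C$ depend only on $K,d,L$ and on the path and tail parameter in Assumption 2.1.

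## 2 Preliminaries

This section recalls the model of Su et al. [2025].

**Affine Conditional Flows.** Let $X_1\sim Q$ and $X_0\sim N(0,I)$ be independent in $\mathbb R^{d_x}$. Fix $0\le t_0<T<1$, and let $\nu$ be the uniform law on $J=[t_0,T]$. Given a path $(\mu_t,\sigma_t)$ from $(0,1)$ to $(1,0)$, put

$$X_t=\mu_tX_1+\sigma_tX_0,\qquad V_t^k=\mu_t^{(k)}X_1+\sigma_t^{(k)}X_0\quad(1\le k\le K).$$

Let $P_t$ be the law of $X_t$.

**Assumption 2.1** (Tails and Path). For some $a>0$, $\mathbb E\exp(\|X_1\|^2/a^2)\le2$. On $J$, the functions $\mu,\sigma$ are $C^K$ and $\sigma_t\ge\sigma_*>0$.

We assume this throughout. It follows from Assumptions 4.1 and 4.2 of Su et al., whose $\sigma_t$ decreases strictly to $\sigma_1=0$. Their Hölder condition is not needed.

**High-Order Velocities.** Let $\varphi_t(x|y)$ be the density of $N(\mu_ty,\sigma_t^2I)$, and set

$$v_t^k(x|y)=\mu_t^{(k)}y+\sigma_t^{(k)}\frac{x-\mu_ty}{\sigma_t},$$

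so that $V_t^k=v_t^k(X_t|X_1)$. The $k$-th marginal velocity is

$$u^k(x,t)=\mathbb E[V_t^k\mid X_t=x]=\frac{\mathbb E[\varphi_t(x|X_1)\,v_t^k(x|X_1)]}{\mathbb E[\varphi_t(x|X_1)]}.\tag{2.1}$$

Su et al. call (2.1) the consistency constraint. By dominated convergence, $u^k$ and $\nabla_xu^k$ are continuous. Symbols without the superscript $k$ denote the stack of all $K$ components.

**Flow Matching.** For i.i.d. samples $x_1,\dots,x_n\sim Q$ and a field $f=(f^1,\dots,f^K)$, the empirical loss (their (3.9)) is

$$\widehat{\mathcal L}(f)=\frac1n\sum_{i=1}^n\ell(x_i;f),\qquad \ell(y;f)=\iint\|f(x,t)-v_t(x|y)\|^2\varphi_t(x|y)\,dx\,d\nu(t).$$

The risk (their Definition 4.2) is

$$\mathcal R(f)=\int\mathbb E\|f(X_t,t)-u(X_t,t)\|^2\,d\nu(t).$$

An *empirical minimizer* over a class is a measurable choice $\widehat f$ whose loss is within $n^{-1/2}$ of the infimum. This includes exact minimizers.

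**Flow Model.** As in Appendix F of Su et al., the estimated distribution is the position marginal of the learned ODE. That is, $\widehat P_T$ is the law at time $T$ of the solution of $\dot y=\widehat f^1(y,t)$ started from $P_{t_0}$.

**Transformers.** Appendix B recalls the network class. Its parameters include weight bounds $C_{KQ},C_{OV},C_F,C_E$, an output bound $C_{\mathcal T}$ and a Lipschitz bound $L_{\mathcal T}$.

## 3 An Oracle Inequality for High-Order Flow Matching

The following inequality is the entire statistical part of the proof.

**Theorem 3.1** (Oracle Inequality for Bounded Fields). Let $M\ge1$, and let $\mathcal F$ be any nonempty class of measurable fields with $\sup_{x,t}\|f(x,t)\|\le M$. Every empirical minimizer over $\mathcal F$ satisfies

$$\mathbb E\,\mathcal R(\widehat f)\le\inf_{g\in\mathcal F}\mathcal R(g)+\frac{CM^2}{\sqrt n}.$$

*Proof.* See Appendix C. □

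## 4 Statistical Rates for Transformers

Theorems 4.1 to 4.4 are numbered to match their counterparts in Su et al. [2025].

### 4.1 Velocity Approximation

**Theorem 4.1** (Approximation with Small Weights). There is a constant $C_\star$ with the following property. Let $\epsilon\in(0,1)$ and

$$M_k\ge\min\Big\{\sup\|u^k\|,\ C_\star\sqrt{\log(e/\epsilon)}\Big\}.$$

Then there are globally Lipschitz transformers $g^1,\dots,g^K$, with one head of size one, such that $\mathcal R(g)\le\epsilon^2$. The network $g^k$ obeys the bounds

$$C_{KQ}=0,\quad C_{OV}=\epsilon,\quad C_F=\sqrt{2d+1},\quad C_E=2\sqrt d\,(L+1)^{3/2},\quad C_{\mathcal T}=\sqrt{d(L+1)}\,M_k.$$

For given $\epsilon$ and $M_k$, the widths, depths and Lipschitz constants are bounded uniformly over all $Q$ in Assumption 2.1.

*Proof.* See Appendix D. □

Taking $\epsilon=N^{-\beta}$ gives the original Theorem 4.1 with all its parameter bounds. Su et al. use their Lipschitz hypothesis in the form $\|u^k\|\le L_{k-1}$ (their Lemma D.4), and in that case we may take $M_k=L_{k-1}$. The other branch of the minimum covers unbounded velocities.

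Below, $\mathcal T_\epsilon$ is any class of $K$-tuples of transformers whose parameters are at least those of Theorem 4.1 and whose output bound is $O(\sqrt{\log(e/\epsilon)})$. This includes the class of Su et al. once the width and $L_{\mathcal T}$, which their theorem leaves unspecified, are large enough.

### 4.2 Velocity Estimation

**Theorem 4.2** (Velocity Risk). Every empirical minimizer over $\mathcal T_\epsilon$ satisfies

$$\mathbb E\,\mathcal R(\widehat f)\le\epsilon^2+Cn^{-1/2}\log(e/\epsilon).$$

For $\epsilon=n^{-1/(18d)}$ this is $O(n^{-1/(9d)})$, which implies the original rate $O(n^{-1/(10d)}(\log n)^{10d_x})$. For $\epsilon=n^{-1/4}$ it is $O(n^{-1/2}\log n)$.

*Proof.* Apply Theorem 3.1 to $\mathcal T_\epsilon$, and bound the infimum by Theorem 4.1. □

### 4.3 Distribution Estimation

**Theorem 4.3** (Wasserstein Error). Every empirical minimizer over $\mathcal T_\epsilon$ satisfies

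$$\mathbb E\,W_2(\widehat P_T,P_T)\le e^{L_{\mathcal T}}\Big(\epsilon+Cn^{-1/4}\sqrt{\log(e/\epsilon)}\Big).$$

For $\epsilon=n^{-1/(18d)}$ the bracket is $O(n^{-1/(18d)})$, which is the original rate without its factor $(\log n)^{6d_x}$. For $\epsilon=n^{-1/4}$ it is $O(n^{-1/4}\sqrt{\log n})$.

*Proof.* See Appendix E. □

The original bound contains the same factor $e^{L_{\mathcal T}}$. It is the constant called $M$ in Appendix F of Su et al., where it is absorbed into $O(\cdot)$.

### 4.4 Comparison with the Minimax Rate

Consider a ball of $\beta$-Hölder densities on $[-1,1]^{d_x}$, $d_x\ge3$, that are bounded below by a positive constant. Assume it contains a neighborhood of the uniform density. Its minimax $W_2$ risk is at least of order $n^{-(\beta+1)/(d_x+2\beta)}$ [Niles-Weed and Berthet, 2022, Theorem 3].

**Theorem 4.4** (Matching Exponents). Theorem 4.3 holds uniformly over this class. If $18d(\beta+1)=d_x+2\beta$, its bound at $\epsilon=n^{-1/(18d)}$ has the order of the lower bound, up to the Lipschitz factor.

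*Proof.* Bounded support gives Assumption 2.1 with a common $a$. The stated identity makes the two exponents equal. □

**Remark 4.1** (Meaning of the Match). This equality of exponents is what the original Theorem 4.4 establishes. We do not read it as optimality, because the lower bound concerns $Q$ and the upper bound concerns the smoother law $P_T$.

### 4.5 A Bounded Lipschitz Factor

The approximants in Theorem 4.1 and in Su et al. are both close to step functions. Neither is shown to have a bounded Lipschitz constant as $\epsilon\to0$. The next result obtains such a bound by widening the tokens.

**Theorem 4.5** (Rate with Fixed $L_{\mathcal T}$). Suppose $u^1(\cdot,t)$ is $L_1$-Lipschitz for all $t\in J$. In the first network, pad the tokens with zeros to dimension $d'=d(L+1)$, allow head size $d'$, and read the output from the first $d$ rows. Then Theorem 4.1 holds with $d'$ in place of $d$ in the bounds, and with $g^1$ being $(L_1+1)$-Lipschitz in $x$.

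Consequently, take $\epsilon=n^{-1/4}$, leave width and depth unrestricted, and impose $L_{\mathcal T}=L_1+1$ on the first network. For $n\ge2$, every empirical minimizer satisfies

$$\mathbb E\,W_2(\widehat P_T,P_T)\le Ce^{L_1}n^{-1/4}\sqrt{\log n}.$$

*Proof.* See Appendix F. □

Su et al. assume that $u^1$ is Lipschitz whenever $K\ge2$. It is automatic when $Q$ has bounded support. Indeed, $u^1$ is a linear combination of $x$ and $\mathbb E[X_1\mid X_t=x]$ with bounded coefficients, and the latter has Jacobian $\mu_t\sigma_t^{-2}\operatorname{Cov}(X_1\mid X_t=x)$.

## 5 Discussion, Limitations, and an Open Question

**Early Stopping.** We fix $T<1$, and our constants grow as $\sigma_*\to0$. Assumption 4.2 of Su et al. writes $t_0,T\in[0,1]$, but their proofs use $t_0,T\in(0,1)$; see their Appendix D.2 and their use of Assumption I.2 in Lemma E.1. Some restriction is necessary. On the full interval $[0,1]$, a uniform rate $\widetilde O(n^{-1/(18d)})$ would contradict the lower bound of Section 4.4 whenever $d_x+2\beta>18d(\beta+1)$.

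**The Loss and the Depth.** Theorem 3.1 uses the exact integration over noise in the original loss. It does not cover training with one noise draw per sample. Theorem 4.1 uses the unrestricted depth of the original class, but only to keep the feed-forward weights small. With unrestricted feed-forward weights, three blocks suffice.

**Open Question.** We do not know whether Theorem 4.5 holds without padding. For unpadded tokens we prove the Wasserstein rate only with the factor $e^{L_{\mathcal T}}$, as Su et al. do, and this factor may grow with $n$.

## 6 Concluding Remarks

With early stopping and integrated noise, flow matching generalizes because of the Gaussian kernel in its loss. The architecture matters only through approximation and the stability of the ODE. The order $K$ changes the length of one vector in the variance bound, which explains why it does not affect the exponent.

**Related Work.** Appendix A compares this proof with earlier ones and credits its ingredients.

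# Appendix

## A Related Work

**Universality of Transformers.** The plan of quantizing the input, encoding its context and memorizing the output is due to Yun et al. [2020]. The closest result to Lemma D.2 is by Jiao et al. [2025], who obtain $L^p$ approximation with one head of size one and observe that attention need only average the columns. Our lemma is a qualitative variant of their construction with small weights.

Labeling by rationally independent numbers is a device from proofs of Kolmogorov's superposition theorem [Kahane, 1975]. Exchanging weight size for depth is standard [Elbrächter et al., 2021], as is the ridge-function argument in Appendix F [Pinkus, 1999].

**Statistical Rates of Flow Models.** The closest statistical argument is that of Kunkel and Trabs [2025]. They connect the empirical loss to kernel density estimation and thereby avoid concentration inequalities. Their networks must approximate the sample-dependent empirical velocity in the supremum norm. Chakraborty et al. [2026] also take the empirical velocity as their target, with a stochastic sampler. Theorem 3.1 needs only an $L^2$ approximant of the deterministic field $u$, and it bounds the population risk directly.

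Stéphanovitch et al. [2025] and Gao and Jiao [2026] treat the harder problem of estimating $Q$ itself, using covering numbers. We know of no other proof of the transformer rates of Su et al.

**Smoothing and Stability.** Goldfeld et al. [2020] show that Gaussian-smoothed empirical measures converge at rate $n^{-1/2}$ in total variation. Shen et al. [2026] use a related bound for diffusion models. Step 2 of Appendix C is a vector-valued form of the total variation estimate, with a weighted Cauchy–Schwarz step familiar from density estimation [Holmström and Klemelä, 1992]. Our observation is that this estimate controls the flow matching loss over all bounded fields. Appendix E uses the usual Grönwall coupling, as in Albergo and Vanden-Eijnden [2023].

## B Supplementary Background: The Transformer Class

We follow Definitions B.1 to B.4 of Su et al. [2025]. A *block* is a map $Z\mapsto\mathrm{FF}(\mathrm{SA}(Z+E))$, where $E$ is a positional encoding and

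$$\mathrm{SA}(Z)=Z+\sum_hW_O^hW_V^hZ\operatorname{Softmax}\big((W_K^hZ)^\top W_Q^hZ\big),$$

$$\mathrm{FF}(Z)=Z+W_2\operatorname{ReLU}(W_1Z+b_1)+b_2.$$

Softmax and the biases act column by column. The *head size* is the number of rows of $W_V^h$, and the *width* is the number of rows of $W_1$. A *transformer* is any finite composition of blocks.

Time enters as one extra token, as in their Lemma J.8. Put $m=L+1$. The input $Z(x,t)\in\mathbb R^{d\times m}$ consists of $x$, reshaped into $L$ columns, followed by the column $t\mathbf 1$. The output field is read from the first $L$ columns.

The constants $C_{KQ}$, $C_{OV}$ and $C_F$ bound the spectral and $(2,\infty)$ norms of $W_K^\top W_Q$, of $W_OW_V$, and of $W_1,W_2$, respectively. The constant $C_E$ bounds $\|E^\top\|_{2,\infty}$, $C_{\mathcal T}$ bounds the norm of the output, and $L_{\mathcal T}$ bounds the Lipschitz constant in $x$. We estimate Frobenius norms, which dominate all these matrix norms.

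Our networks have $W_K=W_Q=0$. Every attention weight is then $1/m$, at any temperature.

## C Proof of Theorem 3.1

**Step 1: Loss Differences Are Linear in One Kernel.** Define

$$H_t(x|y)=\varphi_t(x|y)\,\big(1,\ v_t(x|y)\big)\in\mathbb R^{1+Kd_x},\qquad \Delta(x,t)=\Big\|\frac1n\sum_{i=1}^nH_t(x|x_i)-\mathbb E H_t(x|X_1)\Big\|.$$

For $f,g\in\mathcal F$, expanding the squares gives

$$\ell(y;f)-\ell(y;g)=\iint\Big\langle\big(\|f\|^2-\|g\|^2,\ 2(g-f)\big),\ H_t(x|y)\Big\rangle\,dx\,d\nu(t).$$

The first vector does not depend on $y$ and has norm at most $M^2+4M\le5M^2$.

The sample average of the left side is $\widehat{\mathcal L}(f)-\widehat{\mathcal L}(g)$. Its mean under $Q$ is $\mathcal R(f)-\mathcal R(g)$, because $V_t-u(X_t,t)$ has conditional mean zero given $X_t$. Hence, for every sample and all $f,g\in\mathcal F$ simultaneously,

$$\mathcal R(f)-\mathcal R(g)\le\widehat{\mathcal L}(f)-\widehat{\mathcal L}(g)+5M^2\iint\Delta\,dx\,d\nu.\tag{C.1}$$

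**Step 2: The Variance Bound.** Let $w(x)=(1+\|x\|)^{d_x+1}$, so that $1/w$ is integrable. For each $t\in J$,

$$
\begin{aligned}
\Big(\int\mathbb E\Delta\,dx\Big)^2
&\le C\int w\,\mathbb E\Delta^2\,dx &&\text{(Cauchy–Schwarz)}\\
&\le\frac Cn\int w(x)\,\mathbb E\big[\varphi_t(x|X_1)^2\big(1+\|v_t(x|X_1)\|^2\big)\big]\,dx &&\text{(variance of an i.i.d. mean)}\\
&\le\frac Cn\,\mathbb E\big[w(X_t)\big(1+\|V_t\|^2\big)\big] &&\big(\varphi_t\le(2\pi\sigma_*^2)^{-d_x/2}\big)\\
&\le\frac Cn. &&\text{(Assumption 2.1)}
\end{aligned}
$$

In the third line, one factor $\varphi_t$ is bounded by its supremum, and the other is the conditional density of $X_t$ given $X_1$.

Now put $f=\widehat f$ in (C.1) and use $\widehat{\mathcal L}(\widehat f)-\widehat{\mathcal L}(g)\le n^{-1/2}$. Take expectations, and then the infimum over $g$. □

## D Proof of Theorem 4.1

We first show that transformers implement lookup tables, and then tabulate the velocity.

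### D.1 Auxiliary Lemmas

Call $G:\mathbb R^d\to\mathbb R^d$ *shallow* if $G(z)=A_2\operatorname{ReLU}(A_1z+c_1)+c_2$. A *polygonal* function of one variable is continuous and piecewise affine with finitely many pieces. Such a function is a constant plus a linear combination of ReLUs. Therefore $z\mapsto\sum_i\phi_i(z[i])$ is shallow whenever the $\phi_i:\mathbb R\to\mathbb R^d$ are polygonal.

**Lemma D.1** (Shallow Maps with Small Weights). If $G$ is shallow, then $Z\mapsto G(Z+E)$, applied column by column, is a transformer. Each of its blocks has $W_O=0$ and $\|W_1\|,\|W_2\|\le\sqrt{2d+1}$.

*Proof.* The identity $z=\operatorname{ReLU}(z)-\operatorname{ReLU}(-z)$ uses $2d$ neurons, with weight matrices of norm $\sqrt{2d}$. With these neurons, a feed-forward layer can either cancel its residual term or double it.

Choose $p\in\mathbb N$ with $\|A_1\|,\|A_2\|\le2^p$. Let the first block add $E$, cancel the residual, and compute $4^{-p}G$ using the weights $2^{-p}A_1$ and $2^{-p}A_2$. Follow it with $2p$ doubling blocks. □

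Let $\mathcal I$ be a finite family of disjoint compact intervals. A *cell* is a set of the form $\{Z\in\mathbb R^{d\times m}:Z_{ij}\in I_{ij}\text{ for all }i,j\}$ with every $I_{ij}\in\mathcal I$.

**Lemma D.2** (Lookup Table). Assign to each cell a matrix in $[-M,M]^{d\times m}$, and let $\epsilon>0$. Some globally Lipschitz transformer takes the assigned value on each cell and has all its outputs in $[-M,M]^{d\times m}$. It obeys the weight bounds of Theorem 4.1.

*Proof.* We implement all shallow maps by Lemma D.1. After an entrywise affine map, which is shallow, we may assume that the intervals lie in $[0,1]$.

**Step 1: Label.** Add the encoding $E_{ij}=2j$, whose norm is at most $2\sqrt d\,m^{3/2}$. The shifted intervals $I+2j$ are pairwise disjoint. Choose real numbers $\alpha(i,j,I)$, for $i\le d$, $j\le m$ and $I\in\mathcal I$, that are linearly independent over $\mathbb Q$.

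Let $\phi_i$ be polygonal and equal to $\alpha(i,j,I)e_1$ on each $I+2j$. Apply $z\mapsto\sum_i\phi_i(z[i])$. On the cell $(I_{ij})$, token $j$ becomes $\sum_i\alpha(i,j,I_{ij})\,e_1$.

**Step 2: Average.** Pick a rational $\eta\in(0,\epsilon]$. Apply attention with $W_K=W_Q=0$, $W_V=e_1^\top$ and $W_O=\eta e_1$. The first coordinate of token $j$ becomes

$$c=\sum_{i,l}\Big(\mathbf 1\{l=j\}+\frac\eta m\Big)\alpha(i,l,I_{il}).$$

By linear independence, $c$ determines its rational coefficients. The nonzero coefficients identify the cell, and those exceeding $1$ identify $j$. So distinct pairs (cell, $j$) give distinct numbers $c$.

**Step 3: Look Up.** Let $\psi:\mathbb R\to[-M,M]^d$ send each such $c$ to column $j$ of the matrix assigned to its cell. Interpolate linearly between these finitely many points, and keep $\psi$ constant beyond them. Apply the shallow map $z\mapsto\psi(z[1])$.

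The attention layer is linear, so every layer is globally Lipschitz. □

### D.2 Main Proof of Theorem 4.1

Fix $k$ and write $M=M_k$. Let $\tau\sim\nu$ be independent of $(X_0,X_1)$. In the expectations below, fields are evaluated at $(X_\tau,\tau)$.

**Step 1: Clip.** Assumption 2.1 gives a constant $A$ with $\mathbb E\exp(\|V_t^k\|^2/A^2)\le2$ for all $t\in J$. By (2.1) and Jensen's inequality, the same bound holds for $u^k(X_t,t)$. Let $\bar u^k$ be $u^k$ with its entries clipped to $[-M,M]$. By the Cauchy–Schwarz and Markov inequalities,

$$\mathbb E\|u^k-\bar u^k\|^2\le\mathbb E\big[\|u^k\|^2\mathbf 1\{\|u^k\|>M\}\big]\le Ce^{-M^2/(2A^2)}.$$

The left side vanishes if $M\ge\sup\|u^k\|$. For large enough $C_\star$, it is therefore at most $\epsilon^2/(4K)$ under either condition on $M$.

**Step 2: Tabulate.** Let $\delta>0$, and choose $\rho\ge1$ with $\mathbb P(\|X_\tau\|_\infty>\rho)\le\delta$. The field $\bar u^k$ is uniformly continuous on $[-\rho,\rho]^{d_x}\times J$. Cut $[-\rho,\rho]$ into intervals so short that $\bar u^k$ oscillates by at most $\delta$ on each product of them.

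Shrink the intervals slightly to make them disjoint. Since $(X_\tau,\tau)$ has a bounded density, we can do this so that $Z(X_\tau,\tau)$ lies in a cell with probability at least $1-2\delta$.

If a cell contains a point $Z(x,t)$ with $t\in J$, assign it the value $\bar u^k(x,t)$ at one such point, with a zero last column. Assign zero to all other cells. Lemma D.2 gives a transformer $g^k$ with the required bounds and

$$\mathbb E\|g^k-\bar u^k\|^2\le\delta^2+8d_xM^2\delta.$$

For small $\delta$ this is at most $\epsilon^2/(4K)$. Then $\mathbb E\|g^k-u^k\|^2\le\epsilon^2/K$, and summing over $k$ gives $\mathcal R(g)\le\epsilon^2$.

**Step 3: Uniformity in $Q$.** On $[-\rho,\rho]^{d_x}\times J$, the numerator and denominator in (2.1) are bounded and equicontinuous over all admissible $Q$, since the second moments are uniformly bounded. The denominator is uniformly positive there, since $\mathbb P(\|X_1\|\le2a)\ge1/2$. So one choice of intervals and labels serves every $Q$. Only the bounded table entries depend on $Q$, and hence the width, depth and Lipschitz constant are uniformly bounded. □

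## E Proof of Theorem 4.3

### E.1 Auxiliary Lemma

We use the classical representation of solutions of the continuity equation.

**Lemma E.1** (Characteristics; Ambrosio et al. [2008, Proposition 8.1.8]). Let $b$ be a Borel vector field on $\mathbb R^{d_x}\times J$ that is locally bounded and locally Lipschitz in $x$, uniformly in $t$. Let $(P_t)_{t\in J}$ be a weakly continuous family of probability measures with $\int_J\int\|b\|\,dP_t\,dt<\infty$. Suppose $\partial_tP_t+\operatorname{div}(bP_t)=0$ in the sense of distributions. Then the solution of $\dot Y_t=b(Y_t,t)$ with $Y_{t_0}\sim P_{t_0}$ exists almost surely on $J$, and $Y_t\sim P_t$.

### E.2 Main Proof of Theorem 4.3

For a smooth compactly supported function $\chi$, (2.1) gives

$$\frac d{dt}\mathbb E\chi(X_t)=\mathbb E\langle\nabla\chi(X_t),V_t^1\rangle=\mathbb E\langle\nabla\chi(X_t),u^1(X_t,t)\rangle.$$

Also, $u^1$ and $\nabla_xu^1$ are continuous, and $\mathbb E\|u^1(X_t,t)\|\le\mathbb E\|V_t^1\|\le C$. So Lemma E.1 applies with $b=u^1$ and yields $Y_t\sim P_t$.

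Condition on the sample, and let $\widehat Y$ solve the learned ODE with $\widehat Y_{t_0}=Y_{t_0}$. Then

$$\|\widehat Y_t-Y_t\|\le\int_J\|(\widehat f^1-u^1)(Y_s,s)\|\,ds+L_{\mathcal T}\int_{t_0}^t\|\widehat Y_s-Y_s\|\,ds.$$

Since $T-t_0\le1$, it follows that

$$
\begin{aligned}
W_2^2(\widehat P_T,P_T)
&\le\mathbb E_Y\|\widehat Y_T-Y_T\|^2 &&\text{(coupling)}\\
&\le e^{2L_{\mathcal T}}\,\mathbb E_Y\Big(\int_J\|(\widehat f^1-u^1)(Y_s,s)\|\,ds\Big)^2 &&\text{(Grönwall)}\\
&\le e^{2L_{\mathcal T}}\,\mathcal R(\widehat f). &&\text{(Cauchy–Schwarz and }Y_s\sim P_s)
\end{aligned}
$$

Take square roots, average over the sample, and apply Jensen's inequality and Theorem 4.2. □

## F Proof of Theorem 4.5

We repeat the construction of Lemma D.2 with basis vectors in place of the labels, so that no quantization is needed. Lemma D.1 is now used in dimension $d'=dm$. Fix $\rho\ge1$ and $\delta>0$. Let $\Omega=[-\rho,\rho]^{d\times m}$, and let $\pi$ be entrywise clipping onto $\Omega$.

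**Step 1: Smooth the Target.** Extend $u^1$ to be constant in $t$ on each side of $J$, and mollify. This gives a smooth field $U$ that is $L_1$-Lipschitz in $x$ and within $\delta$ of $u^1$ on $[-\rho,\rho]^{d_x}\times J$. Regard $U$ as a map of $\mathbb R^{d\times m}$ to itself, reading $t$ from the entry $(1,m)$ and returning a zero last column.

**Step 2: Copy the Input into Every Token.** A shallow map computes $S=(\pi Z+\rho)/(2\rho)\in[0,1]^{d\times m}$. Index the standard basis of $\mathbb R^{d'}$ as $e_{ij}$, with $i\le d$ and $j\le m$. Add $2j$ to column $j$, and apply $z\mapsto\sum_{i\le d}\phi_i(z[i])$, where $\phi_i$ is polygonal with

$$\phi_i(s+2j)=(1+s)e_{ij}\qquad(0\le s\le1).$$

Then apply averaging attention with $W_OW_V=\eta I$, where $\eta=\epsilon/\sqrt{d'}$. Token $j$ becomes

$$\Gamma_j(\pi Z)=\sum_{i,l}\Big(\mathbf 1\{l=j\}+\frac\eta m\Big)(1+S_{il})\,e_{il}.$$

Each $\Gamma_j$ is an invertible affine map. The boxes $\Gamma_j(\Omega)$ are disjoint, since coordinate $(1,j)$ exceeds $1$ on the $j$-th box and is at most $2\eta/m<1$ on the others. Hence there is a smooth $F:\mathbb R^{d'}\to\mathbb R^d$ such that $F\circ\Gamma_j$ is column $j$ of $U$ on $\Omega$, for every $j$.

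**Step 3: Approximate with Derivatives.** On a ball containing these boxes, shallow maps approximate $F$ in the supremum norm and the Lipschitz seminorm simultaneously. This follows from three standard facts:

- Polynomials are dense in $C^1$ of the ball.
- Every polynomial is a linear combination of powers $\langle\omega,z\rangle^p$.
- Polygonal interpolants of $s\mapsto s^p$ converge in both senses on compact intervals.

So we can choose a shallow $G$ such that the difference between $Z\mapsto(G(\Gamma_jZ))_{j\le m}$ and $U$ has supremum at most $\delta$ and Lipschitz constant at most $1$ on $\Omega$. Apply $G$, padded with zero rows, and clip the output entries to $[-M_1,M_1]$. Call the resulting network $g^1$.

Clipping is $1$-Lipschitz. Therefore $g^1$ is globally $(L_1+1)$-Lipschitz in $x$, and in the notation of Appendix D.2,

$$\mathbb E\|g^1-\bar u^1\|^2\le4\delta^2+4d_xM_1^2\,\mathbb P(\|X_\tau\|_\infty>\rho).$$

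This is at most $\epsilon^2/(4K)$ for large $\rho$ and small $\delta$. Keeping $g^2,\dots,g^K$ from Appendix D.2 gives $\mathcal R(g)\le\epsilon^2$.

Finally, Theorem 3.1 applies to any bounded class, and Appendix E uses the Lipschitz bound of the first network only. With $L_{\mathcal T}=L_1+1$ and $\epsilon=n^{-1/4}$, they give the stated rate. □
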